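\documentclass[a4paper]{article}
\usepackage[top=2.8cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cost}{cost}

\title{Approximating the Edit Distance\\ of Bounded-Degree Graphs with Perturbed Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the edit distance $d$ between a graph with slightly noisy node labels and an arbitrary second graph. This distance is usually estimated by a linear sum assignment problem with edition (LSAPE), without any guarantee, and no constant approximation ratio is expected in the worst case. We show that a few random bits per node are enough to obtain a guarantee. The first graph has $n$ nodes and any structure of bounded degree. Its labels are independent, and none takes a given value with probability above $1/\log^3n$. The second graph may be chosen after these labels have been drawn. For unit costs and large $n$, with probability at least $1-n^{-2}$, a polynomial-time algorithm then finds for every second graph an edit path of cost $O(d\log n/\log\log n)$. If the alphabet has polylogarithmic size, the ratio is also $O(1+\log n/\log(d+2))$, which is a constant whenever $d\geq n^{\gamma}$ for a fixed $\gamma>0$. For real attributes perturbed by independent noise of density at most $\phi\geq1$, the ratio is $O(\phi\log^3n)$. The algorithm first reduces the problem to graphs with very small connected components, and then halves these components by a sequence of LSAPEs. Conversely, we show that worst-case instances with small components occur among the perturbed ones.
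\end{abstract}

\section{Introduction}\label{sec-intro}

Comparing two structured objects by the cheapest way of editing one into the other is a basic task in pattern recognition. For two sets, the edit operations are substitutions, removals and insertions of elements, and the task is the following one \cite{bb16}.

\begin{problem}[LSAPE]\label{pb-lsape}
Let $\mathcal U$ and $\mathcal V$ be finite sets, with non-negative costs $c_{i,j}$, $c_{i,\epsilon}$ and $c_{\epsilon,j}$ for $i\in\mathcal U$ and $j\in\mathcal V$. An $\epsilon$-assignment is an injection $\pi$ from a subset of $\mathcal U$ into $\mathcal V$. Find one that minimizes
\[
\sum_{i\in\dom\pi}c_{i,\pi(i)}+\sum_{i\notin\dom\pi}c_{i,\epsilon}+\sum_{j\notin\im\pi}c_{\epsilon,j}.
\]
\end{problem}

\noindent
Bougleux and Brun \cite{bb16} solve this problem in cubic time or better by a Hungarian algorithm. Their motivation is the corresponding problem for graphs, in which edges must be edited too.

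Our graphs are simple and undirected, and each node $u$ has a label $\ell(u)$. Substituting one label for another has a cost $c\leq1$, which is a metric on the labels. We write $c(u,x)$ for $c(\ell(u),\ell(x))$. Removing or inserting a node or an edge costs $1$. We speak of \emph{unit costs} when $c$ equals $1$ on all pairs of distinct labels. Logarithms are in base $2$.

\begin{problem}[GED]\label{pb-ged}
Let $G=(V,E)$ and $H=(W,F)$ be labelled graphs, and let $\pi$ be an $\epsilon$-assignment from $V$ to $W$. If $uv\in E$ and $\pi(u)\pi(v)\in F$, these two edges are \emph{kept} by $\pi$. Let $\kappa(\pi)$ be the number of kept edges of $G$. The edit path induced by $\pi$ has cost
\begin{equation}\label{eq-cost}
\cost(\pi)=\sum_{u\in\dom\pi}c(u,\pi(u))+\bigl(|V|+|W|-2|\dom\pi|\bigr)+\bigl(|E|+|F|-2\kappa(\pi)\bigr).
\end{equation}
Find an $\epsilon$-assignment of minimal cost. This cost is the graph edit distance $d(G,H)$.
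\end{problem}

\noindent
See \cite{jh06,qap15} for the link with sequences of edit operations. The standard heuristic compares the neighborhoods of the nodes, solves one LSAPE, and returns the induced edit path \cite{rb09}. Richer neighborhoods improve its accuracy in practice \cite{bpk23}, but these methods come with no approximation ratio.

There are good reasons for this. The GED is NP-hard even on trees \cite{lk26}, and any finite ratio on general graphs would decide graph isomorphism \cite{blu19}. Under Feige's random 3XOR hypothesis, one cannot distinguish nearly isomorphic graphs from graphs that differ in a constant fraction of their edges, which excludes every constant ratio \cite{owwz14}. The known positive results either allow an additive error or restrict the structure. The additive error is a small fraction of $n^2$ in \cite{afk02,dgnn26}, and a small fraction of $n$ for hyperfinite graphs of bounded degree \cite{ns13}. A ratio $O(\log n\log^*n)$ is known for strings with block moves \cite{cm07}.

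The labels met in applications often come from measurements, so their last bits are noisy. This suggests a smoothed analysis \cite{st04}. Such analyses exist for the edit distance of strings \cite{ak12}, and for exact graph isomorphism under random edge perturbations \cite{grs22,akm24}. We know of none that gives an approximation ratio for the GED on arbitrary structures of bounded degree. We use the following model.

\begin{definition}[perturbed graph]\label{def-perturbed}
Let $0<\eta\leq1/3$ and $p>0$. A graph with a fixed structure is $(\eta,p)$-perturbed if its node labels are independent random variables and
\[
\Pr\bigl[c(\ell(u),a)\leq2\eta\bigr]\leq p\qquad\text{for every node $u$ and every label $a$.}
\]
\end{definition}

\noindent
For unit costs we take $\eta=1/3$, and the condition says that no value has probability above $p$. The structure and the distribution of each label are otherwise arbitrary. Nothing is assumed about the second graph. Its degrees are unrestricted, and it may depend on the labels of the first. In this report we prove the following result. The constants hidden in its statement are absolute.

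\begin{theorem}\label{th-main}
Let $G$ be an $(\eta,p)$-perturbed graph with $n\geq4$ nodes and degrees at most $\Delta$, where $2\leq\Delta\leq n$. Assume that
\begin{equation}\label{eq-p}
p\leq\frac1{(4\Delta)^8\log^2n},\qquad\text{and put}\qquad s=\left\lceil\frac{16\log n}{\log(1/p)}\right\rceil .
\end{equation}
With probability at least $1-n^{-2}$ over the labels of $G$, the following holds for every graph $H$, with $d=d(G,H)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{algo-main} returns an $\epsilon$-assignment of cost $O(\Delta s/\eta)\cdot d$.
\item[(b)] For unit costs and an alphabet of $Q\leq p^{-\beta}$ labels, this cost is also
\[
O\!\left(\Delta^3\Bigl(1+\frac{\beta\log n}{\log(d+2)}\Bigr)\right)\cdot d .
\]
\end{enumerate}
For rational substitution costs, the running time is polynomial in the size of the input, with an exponent that depends on none of the parameters.
\end{theorem}

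\noindent
Taking $p=1/\log^3n$ gives a first consequence.

\begin{corollary}[symbolic labels]
Fix $\Delta$, $b\geq3$ and $\gamma>0$, and let $n$ be large. Assume unit costs and an alphabet of at most $\log^bn$ labels. Let $G$ have degrees at most $\Delta$ and independent labels, none of which takes a given value with probability above $1/\log^3n$. With probability at least $1-n^{-2}$, the ratio is $O(\log n/\log\log n)$ for every $H$, and it is $O(1)$ for every $H$ with $d(G,H)\geq n^\gamma$.
\end{corollary}

\noindent
So about $3\log\log n$ random bits per node are enough. Making the labels distinct would take about $2\log n$ bits. Here a typical label is still shared by $n/\mathrm{polylog}\,n$ nodes.

A second consequence concerns the usual model of smoothed analysis. Let the labels be real numbers, with $c(a,a')=\min\{1,|a-a'|\}$. Take the largest $p$ allowed by Eq.~\ref{eq-p}, and $\eta=p/(6\phi)$.

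\begin{corollary}[real attributes]
Let $G$ have degrees at most $\Delta$. Suppose its labels are obtained from arbitrary values by adding independent noise of density at most $\phi\geq1$, and rounding with error at most $\eta$. With probability at least $1-n^{-2}$, the ratio is $O(\phi\Delta^9\log^3n)$ for every $H$.
\end{corollary}

It is well known that random labels make large neighborhoods recognizable \cite{mr19}. This alone does not bound the ratio. The graph $H$ may contain decoys, assembled from small parts of $G$, that imitate large regions of $G$. Many local symmetries of $G$ also survive the noise, and they must be resolved at a cost proportional to $d$ rather than to $n$. Finally, $H$ may consist of pieces that are too small to be recognized at all.

Section~\ref{sec-steps} shows that a partial decision increases the remaining distance by at most its own price. Section~\ref{sec-struct} describes the repetitions that remain in a perturbed graph. Section~\ref{sec-red} uses a linear program to reduce the problem, at a price $O(\Delta d/\eta)$, to graphs whose components have at most $s$ nodes. Section~\ref{sec-algo} treats these graphs by a sequence of LSAPEs whose elements are whole components. It ends with a partial converse, which explains why the constant ratio is obtained only for large distances.

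\section{Partial Edit Paths}\label{sec-steps}

In this section the labels are arbitrary. The disjoint union of graphs is denoted by $\sqcup$.

\subsection{Cancellation}

The distance $d$ satisfies the triangle inequality. Indeed, compose two $\epsilon$-assignments. Substitution costs are subadditive, and each node or edge lost by the composition can be charged to a distinct node or edge lost by one of the two factors.

A common part of two graphs can also be cancelled. The proof is the path-following argument behind the involution principle \cite{gm81}, applied to nodes and edges at once.

\begin{lemma}\label{lem-cancel}
Any $\epsilon$-assignment $\psi$ from $G\sqcup C$ to $H\sqcup C$ can be turned, in polynomial time, into an $\epsilon$-assignment from $G$ to $H$ of no greater cost.
\end{lemma}

\begin{proof}
View $\psi$ as a partial injection of $V\cup V(C)\cup W$ into itself. Its arcs form disjoint paths and cycles. Each node of $V$ starts a path, and each node of $W$ ends one. Put $\pi(u)=x$ when the path starting at $u\in V$ ends at $x\in W$. Then $c(u,x)$ is at most the sum of the substitution costs along this path. If the path from $u$ ends outside $W$, it ends at a node removed by $\psi$. Likewise, if $x\notin\im\pi$, the path ending at $x$ starts at a node inserted by $\psi$.

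Now send each edge kept by $\psi$ to its image. This is a partial injection of $E\cup E(C)\cup F$ into itself. If one of its paths goes from $uv\in E$ to an edge of $F$, then $u$ and $v$ cross $C$ together and reach the two ends of that edge, so $\pi$ keeps both edges. Hence the path of an edge of $E$ not kept by $\pi$ ends at an edge removed by $\psi$. In the same way, the path of an edge of $F$ not kept by $\pi$ starts at an edge inserted by $\psi$. Since the paths are disjoint, no operation of $\psi$ is charged twice.
\end{proof}

\subsection{Steps}

The algorithm builds its $\epsilon$-assignment in several steps.

\begin{definition}[step]
A step on $(G,H)$ consists of two edge sets $X\subseteq E$ and $X'\subseteq F$, and an isomorphism $f$, which may change labels, from a union of components of $G-X$ onto a union of components of $H-X'$. The map $f$ may be empty. The \emph{price} of the step is
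\[
|X|+|X'|+\sum_{u\in\dom f}c(u,f(u)).
\]
Its \emph{residual graphs} $G'$ and $H'$ are formed by the other components of $G-X$ and of $H-X'$.
\end{definition}

\begin{proposition}\label{prop-step}
Consider a step of price $P$. For every $\epsilon$-assignment $\pi'$ from $G'$ to $H'$, we have $\cost(f\cup\pi')\leq P+\cost(\pi')$. Moreover,
\[
d(G',H')\leq d(G,H)+P .
\]
\end{proposition}

\begin{proof}
An edge not kept by $f\cup\pi'$ belongs to $X\cup X'$, or is an edge of $G'$ or $H'$ not kept by $\pi'$. This gives the first claim. Let $C$ be the subgraph of $G-X$ induced by $\dom f$. Then $d(G'\sqcup C,G)\leq|X|$ and $d(H,H'\sqcup C)\leq P-|X|$. The second claim follows from the triangle inequality and Lemma~\ref{lem-cancel}.
\end{proof}

\noindent
A step therefore need not agree with any optimal solution. It is enough that its price be small.

Say that $u\in V$ and $x\in W$ are \emph{compatible} if $c(u,x)\leq\eta$. Only such pairs need to be considered, up to the following loss.

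\begin{lemma}\label{lem-compat}
If the degrees of $G$ are at most $\Delta$, some $\epsilon$-assignment $\pi^*$ uses only compatible pairs and has cost at most $(5\Delta/\eta)\,d(G,H)$.
\end{lemma}

\begin{proof}
An optimal $\epsilon$-assignment has at most $d(G,H)/\eta$ incompatible pairs. Dropping one of them increases its cost by at most $2+2\Delta$.
\end{proof}

\section{Repetitions in a Perturbed Graph}\label{sec-struct}

\subsection{Diverse graphs}

Two distinct nodes $u,v$ of $G$ are \emph{similar} if $c(u,v)\leq2\eta$. Let $G^2$ join the nodes at distance one or two in $G$. A set of nodes is \emph{linked} if it induces a connected subgraph of $G^2$.

\begin{definition}[diverse graph]
The graph $G$ is $(\eta,s)$-diverse if there is no set $S\subseteq V$ such that
\begin{enumerate}
\item[$\bullet$] $s<|S|\leq2s$,
\item[$\bullet$] $S$ is the union of at most two linked sets, and
\item[$\bullet$] each node of $S$ is similar to another node of $S$.
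\end{enumerate}
\end{definition}

\noindent
This is the only property of the noise that we use, and it does not involve $H$.

We need a standard count. In a graph with degrees at most $D$, a given node lies in at most $(4D)^{j-1}$ connected sets of $j$ nodes. Indeed, there are at most $4^{j-1}$ rooted plane trees with $j$ nodes, and each of their edges can be placed in at most $D$ ways.

\begin{proposition}\label{prop-diverse}
Under the assumptions of Theorem~\ref{th-main}, we have $s\leq\log n$, and $G$ is $(\eta,s)$-diverse with probability at least $1-n^{-2}$.
\end{proposition}

\begin{proof}
Eq.~\ref{eq-p} gives $\log(1/p)\geq26$. Together with $\log n\geq2$, this implies $s\leq\log n$.

Fix $z$ with $s<z\leq2s$. The degrees of $G^2$ are at most $\Delta^2$. So at most $zn^2(4\Delta^2)^z\leq n^2(8\Delta^2)^z$ sets of size $z$ are unions of at most two linked sets.

Let $S$ be one of them, and suppose that each of its nodes is similar to another. Two-color a spanning forest of the similarity graph on $S$, and let $S_0$ be the smaller color class. Then $|S_0|\leq z/2\leq s$, and each node of $S\setminus S_0$ is similar to a node of $S_0$. For a fixed $S_0$, condition on its labels. Each of the other nodes has this property independently, with probability at most $sp\leq1$. There are at least $z/2$ such nodes, and at most $2^z$ choices of $S_0$.

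By Eq.~\ref{eq-p}, we have $(16\Delta^2\sqrt{sp})^4=(4\Delta)^8s^2p^2\leq p$. So the probability that $G$ is not diverse is at most
\[
\sum_{z=s+1}^{2s}n^2\bigl(16\Delta^2\sqrt{sp}\bigr)^z\leq n^2\sum_{z>s}p^{z/4}\leq n^2p^{s/4}\leq n^{-2}.\qedhere
\]
\end{proof}

\subsection{Echoes and blocks}

We now describe all the ways in which a part of $G$ can be mistaken for another.

\begin{definition}[echo]
Consider the graph whose vertices are the ordered pairs $(u,v)$ of similar nodes, in which $(u,v)$ and $(u',v')$ are adjacent when $uu'\in E$ and $vv'\in E$. An \emph{echo} is a connected component of this graph. Its \emph{support} is the set of nodes that occur in its pairs. An echo is \emph{anchored} if the two nodes of one of its pairs have a common neighbor in $G$.
\end{definition}

Let $L$ be the union of the supports of the anchored echoes. The nodes outside $L$ are called \emph{rigid}. We partition $V$ into \emph{blocks}: each rigid node is a block by itself, and the other blocks are the components of the subgraph of $G^2$ induced by $L$. Echoes and blocks can be computed from $G$ in polynomial time. Note that no edge of $G$ joins two distinct blocks of $L$.

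\begin{example}
Let $G$ be the path $1,2,3,4,5$ with labels $a,b,e,b,a$ and unit costs. The pairs $(2,4)$ and $(1,5)$ form an echo. It is anchored, since $3$ is a common neighbor of $2$ and $4$. The blocks are $\{1,2,4,5\}$ and $\{3\}$. If $H$ is a copy of $G$, a fractional solution may give weight $1/2$ to each of the two isomorphisms. It then determines the image of each block, but not the image of each node.
\end{example}

\begin{proposition}\label{prop-blocks}
If $G$ is $(\eta,s)$-diverse, then every support and every block has at most $s$ nodes. The support of an anchored echo lies in a single block.
\end{proposition}

\begin{proof}
Suppose that a support has more than $s$ nodes. List the pairs of its echo so that each one after the first is adjacent to an earlier one. Stop as soon as the listed pairs involve more than $s$ nodes. They then involve at most $2s$ nodes, since each pair adds at most two (if $s=1$, we stop after the first pair). The first coordinates form a connected set, and so do the second coordinates. Each of these nodes is similar to its partner in a pair. This contradicts diversity.

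If an echo is anchored, its two coordinate sets contain two nodes at distance at most two. Its support is thus linked, and lies in one block. It follows that a block of $L$ is a linked union of linked supports. Suppose that it has more than $s$ nodes. Add its supports one at a time, keeping their union linked, until this union has more than $s$ nodes. It then has at most $2s$ nodes, and again contradicts diversity.
\end{proof}

\section{Reduction to Small Components}\label{sec-red}

The aim of this section is the following deterministic statement.

\begin{theorem}\label{th-red}
Let $G$ be $(\eta,s)$-diverse, with degrees at most $\Delta$, and let $H$ be any graph. One can compute a sequence of steps of total price $O(\Delta/\eta)\cdot d(G,H)$ whose residual graphs have components of at most $s$ nodes and degrees at most $2\Delta$. The running time is $(s\Delta)^{O(s)}$ times a polynomial in the size of the input.
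\end{theorem}

The first step removes from $H$ every edge incident to a node of degree greater than $2\Delta$. Any $\epsilon$-assignment keeps at most $\Delta$ edges at such a node, and so loses more than half of them. Hence this step has price at most $4d(G,H)$. By Proposition~\ref{prop-step}, it multiplies the distance by at most $5$.

From now on we assume that the degrees of $H$ are at most $2\Delta$. We fix the $\epsilon$-assignment $\pi^*$ of Lemma~\ref{lem-compat} and put $K=\cost(\pi^*)$. They are used only in the analysis. It remains to find steps of total price $O(K)$.

\subsection{Linear program and territories}

We use a part of the usual linear relaxation of the GED, see for instance \cite{ler17}. There is a variable $z_{u,x}\geq0$ for each compatible pair $(u,x)$, and we set $z_{u,x}=0$ for the other pairs. There is a variable $y_{\{(u,x),(u',x')\}}\geq0$ for any two compatible pairs with $uu'\in E$ and $xx'\in F$. We maximize the sum of all the variables $y$ subject to
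\begin{equation}\label{eq-lp}
\left\lbrace\begin{aligned}
&\textstyle\sum_xz_{u,x}\leq1&&\text{for all }u\in V,\\
&\textstyle\sum_uz_{u,x}\leq1&&\text{for all }x\in W,\\
&\textstyle\sum_{u'}y_{\{(u,x),(u',x')\}}\leq z_{u,x}&&\text{for all compatible $(u,x)$ and all neighbors $x'$ of $x$.}
\end{aligned}\right.
\end{equation}
Fix an optimal solution. For $xx'\in F$, let $Y_{xx'}$ be the sum of the variables $y$ that lie over this edge. The constraints give $Y_{xx'}\leq1$. Since $\pi^*$ defines a feasible solution of value $\kappa(\pi^*)$,
\begin{equation}\label{eq-lpval}
\sum_{xx'\in F}(1-Y_{xx'})\leq|F|-\kappa(\pi^*).
\end{equation}

The \emph{territory} of a block $B$ is the set
\[
T(B)=\Bigl\{x\in W:\ \sum_{u\in B}z_{u,x}>\tfrac12\Bigr\}.
\]
Territories are pairwise disjoint, and $|T(B)|<2|B|$. In particular, the territory of a rigid node has at most one element. We write $T(u)$ for the territory of the block of $u$.

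The linear program may disagree with $\pi^*$ on most of the graph. The next lemma shows that the region of disagreement can always be cut cheaply into small parts. Its last paragraph is the rounding scheme of Kleinberg and Tardos \cite{kt02}.

\begin{lemma}\label{lem-partition}
There is a partition of $V$ into a set $R\subseteq\dom\pi^*$, possibly empty, and sets of at most $s$ nodes, such that $\pi^*(u)\in T(u)$ for all $u\in R$, and at most $8K$ edges of $G$ join distinct parts.
\end{lemma}

\begin{proof}
We define a probability vector $(a_i(u))_i$ for each node $u$. The index $i$ ranges over the following classes: a special class $\star$, one class for each unanchored echo, and one private class for each node.

Let $u\in\dom\pi^*$ and $x=\pi^*(u)$. If $v$ is compatible with $x$, then $c(u,v)\leq2\eta$. So either $v=u$, or $(u,v)$ belongs to an echo. The class of $(u,v)$ is $\star$ if $v=u$ or if this echo is anchored, and it is the echo itself otherwise. Let $a_i(u)$ be the sum of the $z_{v,x}$ such that $(u,v)$ has class $i$. Give the remaining mass $1-\sum_vz_{v,x}$ to the private class of $u$. If $u\notin\dom\pi^*$, give all the mass to its private class.

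Let $uu'$ be kept by $\pi^*$, with image $xx'$. Consider a variable $y_{\{(v,x),(v',x')\}}$, so that $vv'\in E$. We claim that $(u,v)$ and $(u',v')$ have the same class.
\begin{enumerate}
\item[$\bullet$] If $v\neq u$ and $v'\neq u'$, the two pairs are adjacent, and lie in the same echo.
\item[$\bullet$] If $v=u$ and $v'\neq u'$, then $u$ is a common neighbor of $u'$ and $v'$. The echo of $(u',v')$ is anchored, so both classes are $\star$. The case $v\neq u$, $v'=u'$ is symmetric.
\item[$\bullet$] If $v=u$ and $v'=u'$, both classes are $\star$.
\end{enumerate}
By the last constraint of Eq.~\ref{eq-lp}, the variables over $xx'$ that belong to class $i$ sum to at most $\min\{a_i(u),a_i(u')\}$. Hence $\sum_i|a_i(u)-a_i(u')|\leq2(1-Y_{xx'})$. For an edge not kept by $\pi^*$, the same sum is at most $2$. With Eq.~\ref{eq-lpval} we obtain
\[
\sum_{uu'\in E}\sum_i|a_i(u)-a_i(u')|\leq2\bigl(|F|-\kappa(\pi^*)\bigr)+2\bigl(|E|-\kappa(\pi^*)\bigr)\leq2K .
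\]

Put $b_\star=\max\{0,2a_\star-1\}$, and $b_i=a_i$ for $i\neq\star$. Then $\sum_ib_i(u)\geq1/2$ for every $u$, and the double sum above is at most $4K$ when $a$ is replaced by $b$.

Draw repeatedly a uniform class $i$ and a uniform $\theta\in[0,1]$. Each node $u$ takes the class of the first draw with $b_i(u)>\theta$. For an edge $uu'$, consider the first draw that applies to one of its ends. It fails to apply to both with probability
\[
\frac{\sum_i|b_i(u)-b_i(u')|}{\sum_i\max\{b_i(u),b_i(u')\}}\leq2\sum_i|b_i(u)-b_i(u')| .
\]
So some outcome separates at most $8K$ edges. Let $R$ be its set of nodes of class $\star$. Each $u\in R$ has $a_\star(u)>1/2$. All the nodes $v$ that contribute to $a_\star(u)$ lie in the block of $u$ by Proposition~\ref{prop-blocks}, so $\pi^*(u)\in T(u)$. Every other part is a single node or is contained in a support, and has at most $s$ nodes.
\end{proof}

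\subsection{Assignment inside the blocks}

For an $\epsilon$-assignment $f$ and a node $u\in\dom f$, let $w_f(u)$ be $c(u,f(u))$ plus the number of edges at $u$ and at $f(u)$ that $f$ does not keep. The \emph{weight} of $f$ is
\begin{equation}\label{eq-weight}
w(f)=\sum_{u\in\dom f}w_f(u)=\sum_{u\in\dom f}\bigl(c(u,f(u))+\deg u+\deg f(u)\bigr)-4\kappa(f).
\end{equation}
Unlike the cost, the weight charges nothing for unassigned nodes.

Call $f$ \emph{admissible} if $f(u)\in T(u)$ for all $u\in\dom f$, and if $f$ assigns every rigid node whose territory is not empty. All admissible maps agree on the rigid nodes. Territories are disjoint, and no edge joins two blocks of $L$. So an admissible map of minimal weight can be found block by block, by trying at most $(2s)^s$ maps in each. We denote it by $f$.

The weight of $f$ may be much larger than $K$. However, a suitable restriction of $f$ is light.

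\begin{lemma}\label{lem-restrict}
Let $R$ be given by Lemma~\ref{lem-partition}. Some restriction $f_3$ of $f$ assigns every node of $R\setminus L$ and has weight at most $90K$.
\end{lemma}

\begin{proof}
Let $f_1$ be the restriction of $\pi^*$ to $R$. An edge not kept by $\pi^*$ contributes at most $2$ to $w(f_1)$. An edge kept by $\pi^*$ that leaves $R$ contributes $2$, together with its image. Hence $w(f_1)\leq2K+16K=18K$.

Split $f$ into two restrictions. The map $f_2$ consists of the pairs $(u,f(u))$ with $u\notin R$ and $f(u)\notin\pi^*(R)$, and $f_3$ consists of the other pairs. A rigid node of $R$ has a non-empty territory, so it is assigned by $f$, and hence by $f_3$.

The map $f_1\cup f_2$ is injective and respects the territories. Let $u\notin R$ be a rigid node with a non-empty territory. The nodes of $\pi^*(R)$ lie in the territories of other blocks, so $f(u)\notin\pi^*(R)$, and $u$ is assigned by $f_2$. Therefore $f_1\cup f_2$ is admissible. By the choice of $f$ and by Eq.~\ref{eq-weight},
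\[
w(f)\leq w(f_1\cup f_2)\leq w(f_1)+w(f_2).
\]

Let $\chi$ be the number of edges $uv$ kept by $f$ with $u\in\dom f_3$ and $v\in\dom f_2$. Eq.~\ref{eq-weight} gives
\[
w(f_2)+w(f_3)=w(f)+4\chi .
\]
For each of these edges, either $uv$ leaves $R$, or its image $f(u)f(v)$ leaves $\pi^*(R)$. Every edge leaving $R$ or $\pi^*(R)$ is counted in $w(f_1)$, so $\chi\leq w(f_1)$. Combining the two relations gives $w(f_3)\leq w(f_1)+4\chi\leq5w(f_1)\leq90K$.
\end{proof}

\subsection{Selection of the assigned nodes}

The restriction $f_3$ depends on $\pi^*$, so it is not available to the algorithm. A restriction that is almost as good can be found with the following result.

\begin{theorem}[Kleinberg and Tardos \cite{kt02}]\label{th-kt}
Suppose that each node of a graph has a non-empty list of allowed classes, each with a non-negative cost. Choose one allowed class per node so as to minimize the sum of the chosen costs plus the number of edges whose ends are in different classes. This problem can be approximated within a factor $2$ in polynomial time.
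\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th-red}]
Apply Theorem~\ref{th-kt} to $G$ with the following classes. A class $\star$ is allowed for each $u\in\dom f$, at cost $w_f(u)$. Each connected set $S$ of at most $s$ nodes is a class, allowed at cost $0$ for the nodes of $S$.

This instance has a solution of value $O(K)$. Give the class $\star$ to $\dom f_3$. Delete these nodes from $G$, together with the at most $8K$ edges of Lemma~\ref{lem-partition}. Each remaining component lies either in a part other than $R$, or in $R\cap L$ and hence in one block. In both cases it has at most $s$ nodes, and we use it as a class. The chosen costs sum to at most $w(f_3)$, and at most $w(f_3)$ edges leave $\dom f_3$. So the value is at most $2w(f_3)+8K\leq188K$.

We thus obtain a solution of value at most $376K$. Let $A$ be its set of nodes of class $\star$, and let $g$ be the restriction of $f$ to $A$. Let $X$ consist of the edges of $G$ between different classes and of the edges with an end in $A$ that $g$ does not keep. Let $X'$ consist of the edges of $H$ with an end in $g(A)$ that $g$ does not keep. Then $(X,X',g)$ is a step.

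An edge at $A$ or at $g(A)$ that $g$ does not keep is of one of two kinds. If $f$ does not keep it, it is counted in some $w_f(u)$ with $u\in A$. Otherwise it is an edge leaving $A$, or the image of such an edge. So the price of the step is at most twice the value of the solution, that is at most $752K$. The components of the residual graph $G'$ have at most $s$ nodes.

It remains to treat the residual graph $H'$. By Proposition~\ref{prop-step}, $d(G',H')\leq753K$. The edges of $H'$ kept by an optimal $\epsilon$-assignment from $G'$ form components of at most $s$ nodes. So $H'$ can be cut into such components by removing at most $753K$ edges. Apply Theorem~\ref{th-kt} to $H'$, with the connected sets of at most $s$ nodes as the only classes. This gives a last step, with an empty map and price at most $1506K$.

The two instances have at most $(8\Delta)^s$ classes per node, which gives the running time.
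\end{proof}

\section{An Algorithm Based on the LSAPE}\label{sec-algo}

The residual graphs are no longer random, since they depend on $H$. Sections~\ref{sec-halve} and~\ref{sec-types} therefore make no assumption on how the labels were produced.

\subsection{Halving the components}\label{sec-halve}

Let all the components of $G$ and $H$ have at most $t$ nodes, with $t\geq2$. Call a connected graph \emph{large} if it has more than $t/2$ nodes. We define an LSAPE between the large components $P$ of $G$ and the large components $P'$ of $H$:
\begin{enumerate}
\item[$\bullet$] the substitution cost $c_{P,P'}$ is the minimal price of a step on $(P,P')$ that leaves no large residual component,
\item[$\bullet$] the removal cost $c_{P,\epsilon}$ is the minimal number of edges whose removal from $P$ leaves no large component,
\item[$\bullet$] the insertion cost $c_{\epsilon,P'}$ is defined in the same way for $P'$.
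\end{enumerate}
Each cost is computed in $t^{O(t)}$ operations, by trying all partitions of the node sets and all partial injections. A solution of this LSAPE defines a step on $(G,H)$, whose price is the cost of the solution.

\begin{proposition}\label{prop-halve}
An optimal solution of this LSAPE gives a step of price at most $d(G,H)$. Its residual graphs have components of at most $t/2$ nodes, and their distance is at most $2d(G,H)$.
\end{proposition}

\begin{proof}
Let $\pi$ be optimal for $(G,H)$, and delete from both graphs the edges that $\pi$ does not keep. Call the resulting components fragments. The map $\pi$ induces a bijection between the large fragments of $G$ and those of $H$. A component has at most $t$ nodes, so it contains at most one large fragment. Hence this bijection defines an $\epsilon$-assignment between the large components.

For an assigned pair $(P,P')$, consider the step that removes the non-kept edges of $P$ and $P'$, and applies $\pi$ to the large fragment of $P$. It leaves no large component. For an unassigned component, removing its non-kept edges leaves no large component either. The sum of all these prices is at most $\cost(\pi)$. The bound on the new distance is Proposition~\ref{prop-step}.
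\end{proof}

Start from components of at most $s$ nodes, at distance $d_0$. After $j$ rounds, the components have at most $\lfloor s/2^j\rfloor$ nodes. The total price so far and the remaining distance are both at most $2^jd_0$. For any integer $t$ with $1\leq t\leq s$, the size $t$ or less is reached with
\begin{equation}\label{eq-rounds}
2^j\leq2s/t .
\end{equation}
For $t=1$ no edge remains, and Problem~\ref{pb-ged} is itself an LSAPE.

\subsection{Components with few types}\label{sec-types}

Each round may double the distance, so it pays to stop early. This is possible once the components have few isomorphism types. We then round a basic solution of a configuration program, as is done for bin packing \cite{fl81}.

\begin{proposition}\label{prop-types}
Assume unit costs and $Q$ labels. Let the degrees of $G$ and $H$ be at most $\Delta\geq2$ and $2\Delta$ respectively, and let all their components have at most $t<Q$ nodes. An $\epsilon$-assignment of cost at most
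\[
15\Delta\,d(G,H)+12\,Q^{4\Delta t}
\]
can be computed in time polynomial in the size of the graphs and in $Q^{\Delta t}$.
\end{proposition}

\begin{proof}
A graph on $j\leq t$ nodes is described by $j$ labels and $j$ lists of at most $2\Delta$ neighbors. So the number of isomorphism types of connected labelled graphs that we meet is at most
\[
\sum_{j=1}^t\bigl(Q(t+1)^{2\Delta}\bigr)^j\leq Q^{3\Delta t}=:N .
\]

For each type $\tau$ of a component of $G$ and each set $X$ of edges of $\tau$, a variable $\xi_{\tau,X}\geq0$ counts the components of type $\tau$ from which $X$ is removed. The sum $\sum_X\xi_{\tau,X}$ must equal the number of components of type $\tau$. The graph $H$ has variables $\xi'_{\tau,X}$ and constraints of the same form.

The number of resulting fragments of each type is linear in these variables. For each type with at least two nodes, we require this number to be the same in both graphs. For each type with one node, we write the difference of the two numbers as $\delta^+-\delta^-$, with $\delta^+,\delta^-\geq0$. We minimize the number of removed edges plus the sum of all the $\delta^+$ and $\delta^-$.

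Lemma~\ref{lem-compat}, with $\eta=1/3$, gives a label-preserving $\epsilon$-assignment of cost at most $15\Delta\,d(G,H)$. Removing its non-kept edges gives a feasible solution of no greater value.

The program has at most $3N$ equations, so a basic optimal solution has at most $3N$ non-zero variables. Round the variables $\xi$ and $\xi'$ down, and cut the components accordingly. At most $3N$ components, with at most $3Nt$ nodes in total, are left untreated. We leave them unassigned. Among the fragments of the other components, match as many isomorphic ones as possible.

The rounding has lowered the fragment counts by amounts that represent at most $3Nt$ nodes. So the unmatched fragments contain at most $3Nt$ nodes beyond those paid for by the $\delta^\pm$. An unassigned component or fragment costs at most $1+\Delta$ per node. The total cost thus exceeds the value of the program by at most $6Nt(1+\Delta)\leq12\,Q^{4\Delta t}$.
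\end{proof}

\subsection{Main algorithm}

Let $M=|V|+|E|+|W|+|F|$. Note that $d(G,H)\leq M$.

\begin{algo}\label{algo-main}
The input consists of $G$, $H$ and the parameters $\Delta$, $\eta$, $p$.
\begin{enumerate}
\item Reduce both graphs to components of at most $s$ nodes (Theorem~\ref{th-red}).
\item Halve the components until they are single nodes (Proposition~\ref{prop-halve}), and solve the remaining LSAPE. The union of the maps of all these steps is a first candidate.
\item For unit costs and $Q$ labels, consider each integer $t\in\{1,\ldots,s\}$ with $Q^{4\Delta t}\leq M$. Start again from the result of line~1, halve until the components have at most $t$ nodes, and apply Proposition~\ref{prop-types}. This gives one more candidate.
\item Return the candidate of smallest cost.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{th-main}]
By Proposition~\ref{prop-diverse}, $G$ is $(\eta,s)$-diverse with probability at least $1-n^{-2}$. Assume that it is, and let $H$ be arbitrary. If $G$ is not diverse, a support or a block may exceed $s$ nodes. The algorithm detects this and returns the empty map.

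Since $s\leq\log n$, Eq.~\ref{eq-p} gives $\log(s\Delta)\leq\log(1/p)$. Hence
\[
s\log(s\Delta)\leq16\log n+\log(s\Delta)=O(\log n),
\]
so $(s\Delta)^{O(s)}=n^{O(1)}$ and the running time is polynomial.

By Theorem~\ref{th-red} and Proposition~\ref{prop-step}, the price of line~1 and the remaining distance $d_0$ are both $O(\Delta d/\eta)$. By Eq.~\ref{eq-rounds}, line~2 adds at most $4sd_0$. This proves (a).

For (b), we have $\eta=1/3$ and $Q\geq1/p>s$. If $s=1$, then (a) gives the ratio $O(\Delta)$. Otherwise $s\leq32\log n/\log(1/p)$, and so
\begin{equation}\label{eq-slogq}
s\log Q\leq32\beta\log n .
\end{equation}

Suppose first that $d<Q^{4\Delta}$. Then $\log(d+2)\leq5\Delta\log Q$. By Eq.~\ref{eq-slogq}, the ratio $O(\Delta s)$ given by (a) is $O(\Delta^2\beta\log n/\log(d+2))$.

Suppose now that $d\geq Q^{4\Delta}$, and put
\[
t=\min\left\{s,\left\lfloor\frac{\log d}{4\Delta\log Q}\right\rfloor\right\}\geq1 .
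\]
Then $Q^{4\Delta t}\leq d\leq M$, so line~3 tries this value. By Eq.~\ref{eq-rounds} and Proposition~\ref{prop-types}, its candidate costs at most
\[
O(\Delta d)+\frac{2s}{t}(1+15\Delta)\,d_0+12d=O\!\left(\Delta^2\,\frac st\right)\cdot d .
\]
Finally, $s/t\leq1+8\Delta s\log Q/\log d$ and $\log d\geq\frac12\log(d+2)$. Eq.~\ref{eq-slogq} completes the proof.
\end{proof}

\subsection{A partial converse}

Theorem~\ref{th-red} loses only a constant factor for fixed $\Delta$ and unit costs. So any better ratio for worst-case graphs with components of at most $s$ nodes carries over to perturbed graphs. Such instances also occur inside perturbed ones, with components smaller by a constant factor.

\begin{proposition}\label{prop-converse}
Assume unit costs and $Q\geq2$ labels. Suppose that an algorithm has the following property for every structure with $n$ nodes and degrees at most $\Delta$. When the labels are independent and uniform, with probability at least $3/4$ it achieves the ratio $\alpha$ for every $H$.

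Let $G_0$ and $H_0$ be arbitrary graphs over this alphabet, where $G_0$ has degrees at most $\Delta$, at most $n^{1/3}$ nodes, and components of at most $\log n/(3\log Q)$ nodes. Then one call to the algorithm achieves the ratio $\alpha$ on $(G_0,H_0)$, with probability at least $3/4-o(1)$.
\end{proposition}

\begin{proof}
Take $\lfloor n^{2/3}\rfloor$ disjoint copies of the structure of $G_0$, add isolated nodes to reach $n$ nodes, and draw uniform labels. Call the result $G$. Each copy of a component receives the labels that it has in $G_0$ with probability at least $n^{-1/3}$. So, except with probability at most $n^{1/3}e^{1-n^{1/3}}$, every component has such a copy. We can then write $G=G_0\sqcup C$.

Run the algorithm on $G$ and $H=H_0\sqcup C$. We have $d(G,H)\leq d(G_0,H_0)$, and Lemma~\ref{lem-cancel} turns the answer into an $\epsilon$-assignment from $G_0$ to $H_0$ of no greater cost.
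\end{proof}

\noindent
With a polylogarithmic alphabet, the component size is $\Theta(\log n/\log\log n)$ in both directions. A constant ratio for all distances would therefore require a constant ratio on worst-case instances of this kind. We do not know whether that is possible.

\section*{Conclusion}

We have shown that the edit distance from a graph of bounded degree to any other graph can be approximated in polynomial time, provided that the labels of the first graph carry about $3\log\log n$ independent random bits each. For unit costs the ratio is $O(\log n/\log\log n)$. It is constant when the alphabet is polylogarithmic and the distance is at least a fixed power of $n$. The noise serves only to confine the ambiguities of the first graph to small blocks. The remaining choices are made by LSAPEs between components, each of which is a lower bound on the current distance and provides a step of the same price.

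The result is asymptotic, and we have not tried to make its constants or its running time practical. Two questions are left open. The first is whether a constant number of random bits per node gives the same guarantees. The second is whether the ratio can be made constant for small distances, which leads to the worst-case problem of Proposition~\ref{prop-converse}.

\end{document}
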